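# SCALING ANALYSIS AND QUADRATIC CONVERGENCE IN DEGENERATE CONVEX POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast local convergence in mathematical programming is normally proved under a second-order condition, a constraint qualification, strict complementarity or an error bound. We show that none of these is needed for convex problems with polynomial data. Let a convex polynomial be minimized subject to a concave polynomial matrix inequality, and assume only that the problem is feasible and that the constraints confine it to a known ball. Near its solution set the problem has a self-similar limit, with rational exponents attached to the variables and to the constraints. The exponents force certain Taylor coefficients to vanish, and convexity makes the resulting equations, which are of polynomial size, non-singular. This gives a single algorithm which converges R-quadratically to a solution of every such problem. The number of arithmetic operations per iteration is polynomial in the number of coefficients of the data, written densely. Semidefinite programs are included, and neither uniqueness of the solution nor existence of multipliers is required. The iteration at which quadratic convergence begins depends on the problem.

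## 1. Introduction

We study the convex programming problem

$$\min f(x)\quad\text{subject to}\quad G(x)\succeq 0,\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $f$ is a convex polynomial, and $G$ is a symmetric $m\times m$ matrix of polynomials such that $u^TG(x)u$ is concave in $x$ for every $u$. A diagonal $G$ gives ordinary constraints $g_j(x)\ge0$, and an affine $G$ gives a semidefinite program. All degrees are at most $d\ge 2$, and each polynomial is given by its $N=\binom{n+d}{d}$ coefficients.

ASSUMPTION A. The problem is feasible, and a number $R$ is known such that $\|x\|\le R$ whenever $G(x)+I\succeq0$.

Any solvable problem can be put in this form by adjoining a ball constraint, provided a bound for the norm of one solution is known. We write $f^*$ for the optimal value and $X^*$ for the solution set.

Jittorntrum and Osborne [9] examined the mildest form of degeneracy, in which the active gradients are independent and a second-order condition holds, but an active constraint has a zero multiplier. They showed that the barrier trajectory then approaches the solution like $r^{1/2}$, which spoils the classical extrapolation in $r$. They also observed, in their Lemma 3.1, that a certain matrix associated with the solution stays non-singular in this case. In their Remark 4.2 they suggested that the trouble caused by near degeneracy might lie with the algorithms rather than with the problem.

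We ask how far this is true of degeneracy in general. It can be much worse than $r^{1/2}$. In the standard example

$$\min x_n\quad\text{subject to}\quad x_{i+1}\ge x_i^2\ \ (1\le i<n),\quad \|x\|^2\le 1, \tag{1.2}$$

there are feasible points with objective error $r$ at a distance of order $r^{2^{1-n}}$ from the solution. Our main result is that a non-singular system of polynomial size nevertheless always exists and can be found.

THEOREM 1.1. *There are a deterministic algorithm and an absolute constant $c$ with the following property. For every problem* (1.1) *satisfying Assumption A, the algorithm generates points $x_1,x_2,\dots$ using at most $(mN)^c$ operations per iteration, and there exist $x^*\in X^*$ and $k_0$ such that*

$$\|x_k-x^*\|\le 2^{-2^{k-k_0}},\qquad k\ge k_0. \tag{1.3}$$

*The operations are $+,-,\times,\div$, square roots and comparisons.*

COROLLARY 1.1. *If in addition the data are rational, then a fixed solution can be computed to within $2^{-p}$, for every $p\ge2$, in*

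$$C_0+(mN)^{O(1)}\,p\,(\log p)^{O(1)}$$

*bit operations. Here $C_0$ depends on the problem but not on $p$.*

Earlier results on fast convergence at degenerate solutions are of three kinds.

- *Methods that retain some regularity.* Stabilized sequential quadratic programming needs a second-order sufficient condition [6], and the LP-Newton method needs a Lipschitz error bound [4]. The superlinear interior-point method of [14] for semidefinite programming needs strict complementarity.
- *Methods for special classes.* High-order methods handle linear complementarity problems without strict complementarity [19]. For strictly feasible semidefinite programs the central path is analytic in a root of the barrier parameter [1], and superlinear methods based on this ramification are studied in [16]. The refinement scheme of [15] reduces the semidefinite duality gap quadratically, but solves a further semidefinite program at each step.
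- *General algebraic methods.* Renegar's algorithm [17] has a cost proportional to $\log\log(1/\varepsilon)$, with a coefficient exponential in $n$. Deflation restores quadratic convergence at an isolated singular root [8, 12, 13]. Its general cost bounds grow with the multiplicity or the order of the root, and these can be exponential in $n$.

To our knowledge, quadratic convergence at polynomial cost per iteration has not previously been proved for all convex polynomial programs.

Section 2 describes the problem near $X^*$ by a set of exponents. For a single convex function of finite type a description of this kind is due to Schulz [18]. Section 3 proves that the coefficients annihilated by these exponents form a non-singular system. This step was suggested by the rigidity of optimal destabilizing flags in invariant theory [10, 11], although no result from that theory is used. Section 4 identifies the system by a threshold rule, in the spirit of active set identification [5], and proves Theorem 1.1. The Appendix extends the local theory to analytic data.

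We give no bound for $k_0$ or $C_0$. In particular, the results do not give a polynomial-time test for exact semidefinite feasibility, and we make no claim about numerical performance.

## 2. On the shape of the problem near a degenerate solution

Write $\mathbb B$ for the Euclidean unit ball. For a vector $a$, write $r^a=\operatorname{diag}(r^{a_i})$. The letter $C$ denotes constants which may depend on the problem but not on $r$.

We use two standard facts [2, 3].

- A semialgebraic function of small $r>0$ has a convergent Puiseux expansion. In particular, a positive one is asymptotic to a constant times a rational power of $r$.
- A point can be selected semialgebraically from each member of a semialgebraic family of non-empty sets.

For $0\le r\le1$ define

$$v(r)=\min\{f(x);\ G(x)+rI\succeq0\},\qquad w(r)=f^*-v(r)+r.$$

The function $w$ is increasing and satisfies $w(r)\ge r$. By compactness, $w(r)\to0$ as $r\to0$. Hence

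$$w(r)=c_0r^\theta(1+o(1)),\qquad c_0>0,\quad 0<\theta\le1. \tag{2.1}$$

Consider the compact convex sets

$$S(r)=\{x;\ G(x)+rI\succeq0,\ f(x)\le f^*+w(r)\}. \tag{2.2}$$

They decrease to $X^*$ as $r\downarrow 0$, and $|f-f^*|\le w(r)$ on $S(r)$. Since the data are locally Lipschitz, $S(r)$ contains a ball of radius $r/C$ about each solution. We measure the size of the constraints on $S(r)$ by the norm

$$q_r(u)=\max_{x\in S(r)}\big(u^T(G(x)+rI)u\big)^{1/2},\qquad u\in\mathbb R^m.$$

It is non-decreasing in $r$, and $q_r(u)\ge r^{1/2}\|u\|$.

The first lemma says that a nested family of convex bodies shrinks along fixed axes.

LEMMA 2.1. *Let $D(r)$, $0<r\le1$, be a semialgebraic family of compact convex sets, symmetric about $0$ and non-decreasing in $r$. Suppose $D(r)\supset C^{-1}r^\kappa\mathbb B$ for some $\kappa>0$. Then there are an orthogonal matrix $U$ and rational numbers $0\le a_1\le\dots\le a_n\le\kappa$ such that, for small $r$,*

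$$C^{-1}Ur^a\mathbb B\subset D(r)\subset CUr^a\mathbb B.$$

PROOF. Let $\|\cdot\|_r$ be the norm with unit ball $D(r)$. For $u\ne0$, the function $\|u\|_r$ is asymptotic to a positive multiple of $r^{-a(u)}$, where $a(u)\in[0,\kappa]$ is rational. By the triangle inequality, the sets

$$V_s=\{0\}\cup\{u;\ a(u)\le s\}$$

are nested subspaces. Choose an orthonormal basis $u_1,\dots,u_n$, with $a_i=a(u_i)$ non-decreasing, such that each $V_s$ is spanned by the $u_i$ having $a_i\le s$. Let $U$ have these columns. The first inclusion follows because $\|r^{a_i}u_i\|_r$ is bounded.

For the second inclusion, fix $i$. Choose a semialgebraic curve $y(r)\in D(r)$ which maximizes $u_i^Ty$ over $D(r)$. The curve is bounded, so for suitable integers $p,q$,

$$y(r)=\sum_{l=0}^{p-1}r^{l/q}y_l+O(r^\kappa).$$

By nesting, the points $y(2^{-t}r)$, $0\le t<p$, all lie in $D(r)$. The Vandermonde matrix $(2^{-tl/q})_{t,l}$ is invertible. Richardson extrapolation therefore expresses each $r^{l/q}y_l$ as a fixed linear combination of these points, with an error $O(r^\kappa)$.

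It follows that $\|r^{l/q}y_l\|_r$ is bounded, so $y_l\in V_{l/q}$. Thus $u_i^Ty_l=0$ whenever $l/q<a_i$. As $a_i\le\kappa$, we obtain $u_i^Ty(r)=O(r^{a_i})$. ∎

Apply the lemma to $S(r)-S(r)$, with $\kappa=1$, to obtain exponents

$$0\le a_1\le\dots\le a_n\le1.$$

Apply it also to the body in $\mathbb R^m$ whose support function is $q_r$, with $\kappa=\frac12$, to obtain exponents

$$0\le b_1\le\dots\le b_m\le\tfrac12.$$

DEFINITION. A *frame* is a triple $z=(x,L,M)$, where $x\in\mathbb R^n$ and $L,M$ are invertible matrices of orders $n,m$. It is *adapted* if $x\in X^*$ and, for some $C$ and all small $r$,

$$C^{-1}Lr^a\mathbb B\subset S(r)-S(r)\subset CLr^a\mathbb B,\qquad C^{-1}\|r^bu\|\le q_r(Mu)\le C\|r^bu\|. \tag{2.3}$$

Adapted frames exist by Lemma 2.1.

REMARK 2.1. An adapted frame remains adapted when $x$ is replaced by any other solution. It also remains adapted when $L,M$ are replaced by $LA,MB$, where $A,B$ are invertible and

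$$A_{ik}=0\ \text{ if }a_i>a_k,\qquad B_{jk}=0\ \text{ if }b_j<b_k. \tag{2.4}$$

Indeed, $r^{-a}Ar^a$, $r^bBr^{-b}$ and their inverses are then bounded.

For a frame $z=(x,L,M)$, define Taylor coefficients by

$$f(x+Ly)=\sum_\alpha f_\alpha(z)y^\alpha,\qquad \big(M^TG(x+Ly)M\big)_{jk}=\sum_\alpha G_{jk\alpha}(z)y^\alpha.$$

The *excess* of $f_\alpha$ is $a\cdot\alpha-\theta$, and the excess of $G_{jk\alpha}$ is $a\cdot\alpha-b_j-b_k$.

DEFINITION. $\Phi(z)$ is the list of all coefficients of negative excess with $|\alpha|\le d$, except the constant coefficient of $f$.

For an adapted frame $(x^*,L,M)$ put

$$f^{(r)}(y)=r^{-\theta}\big(f(x^*+Lr^ay)-f^*\big),$$

$$G^{(r)}(y)=r^{-b}M^TG(x^*+Lr^ay)Mr^{-b},\qquad E^{(r)}=r\cdot r^{-b}M^TMr^{-b}.$$

THEOREM 2.1. *Let $z^*=(x^*,L,M)$ be adapted. Then:*

(i) $\Phi(z^*)=0$.

(ii) *As $r\to0$, $f^{(r)}$ and $G^{(r)}$ tend to the sums $\bar f$ and $\bar G$ of the terms of zero excess. Also $E^{(r)}\to\bar E$, where $\bar E_{jk}=0$ unless $b_j=b_k=\frac12$.*

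(iii) *The set*

$$T=\{y;\ \bar f(y)\le c_0,\ \bar G(y)+\bar E\succeq0\}$$

*is bounded, and it contains a point $\bar y$ with $\bar f(\bar y)<c_0$ and $\bar G(\bar y)+\bar E\succ0$.*

PROOF. The scaled copy of $S(r)$ is

$$T_r=r^{-a}L^{-1}(S(r)-x^*)=\{y;\ f^{(r)}(y)\le r^{-\theta}w(r),\ G^{(r)}(y)+E^{(r)}\succeq0\}.$$

By (2.3), $0\in T_r\subset C\mathbb B$ and $T_r-T_r\supset C^{-1}\mathbb B$. By John's theorem, $T_r$ contains an ellipsoid whose $n$-fold dilation about its centre contains $T_r$. Hence $T_r$ contains a ball $y_r+\delta\mathbb B$, with $\delta>0$ independent of $r$.

By (2.1), $f^{(r)}$ is bounded on $T_r$ uniformly in $r$. By (2.3),

$$C^{-1}\|u\|^2\le\max_{y\in T_r}u^T\big(G^{(r)}(y)+E^{(r)}\big)u\le C\|u\|^2. \tag{2.5}$$

The entries of $E^{(r)}$ are $r^{1-b_j-b_k}(M^TM)_{jk}$, so they converge as stated. Thus $G^{(r)}$ is also uniformly bounded on $T_r$.

The polynomials $f^{(r)},G^{(r)}$ are therefore bounded on balls of radius $\delta$ inside $C\mathbb B$, and so have bounded coefficients. Apart from the constant term of $f^{(r)}$, which is zero, each coefficient is the corresponding $f_\alpha(z^*)$ or $G_{jk\alpha}(z^*)$ multiplied by $r$ to the power of its excess. This proves (i) and (ii).

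There is a fixed $\lambda>0$ such that, for each $y\in T_r$, we can write $y_r=\lambda y+(1-\lambda)y'$ with $y'\in y_r+\delta\mathbb B$. Concavity gives

$$G^{(r)}(y_r)+E^{(r)}\succeq\lambda\big(G^{(r)}(y)+E^{(r)}\big).$$

By (2.5), the left side is at least $\lambda C^{-1}I$. A limit point $y_0$ of $y_r$ thus satisfies $\bar G(y_0)+\bar E\succ0$ and $\bar f(y_0)\le c_0$. Since $0\in T$ and $\bar f(0)=0$, the point $\bar y=y_0/2$ satisfies both inequalities strictly.

Any point satisfying both inequalities strictly lies in $T_r$ for small $r$, and hence in $C\mathbb B$. By convexity such points are dense in $T$. So $T$ is bounded. ∎

REMARK 2.2. Suppose the problem is strictly feasible, and let $x(r)$ minimize $f-r\log\det G$. Then $f(x(r))\le f^*+mr$, so $x^*+(x(r)-x^*)/m\in S(r)$. Therefore the $i$th coordinate of $L^{-1}(x(r)-x^*)$ is $O(r^{a_i})$.

At a regular local solution in the sense of [9], the $a_i$ take only the values $1$ and $\frac12$. These correspond to the normal and tangential components in Lemma 2.1 of that paper. In example (1.2), $a_i=2^{i-n}$.

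## 3. A non-singular system for the solution

By Remark 2.1, some changes of frame leave the equations $\Phi=0$ satisfied. We use the complementary changes as unknowns. Let $Z$ be the space of triples $\zeta=(h,X,Y)$, consisting of an $n$-vector and square matrices of orders $n$ and $m$, such that

$$h_i=0\text{ unless }a_i>0,\qquad X_{ik}=0\text{ unless }a_i>a_k,\qquad Y_{jk}=0\text{ unless }b_j<b_k. \tag{3.1}$$

The matrices $X$ and $Y$ are nilpotent. For $z=(x,L,M)$ put

$$z\circ\zeta=\big(x+Lh,\ L(I+X),\ M(I+Y)\big).$$

The system $\Phi(z\circ\zeta)=0$ has at most $n(n+1)/2+m(m-1)/2$ unknowns and at most $(m^2+1)N$ equations. These bounds do not involve the exponents.

THEOREM 3.1. *If $z^*$ is adapted, then the derivative of $\zeta\mapsto\Phi(z^*\circ\zeta)$ at $\zeta=0$ is injective on $Z$.*

PROOF. Write $\hat f(y)=f(x^*+Ly)-f^*$ and $\hat G(y)=M^TG(x^*+Ly)M$. Their first variations in the direction $\zeta=(h,X,Y)$ are

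$$D\hat f(y)[h+Xy],\qquad D\hat G(y)[h+Xy]+Y^T\hat G(y)+\hat G(y)Y. \tag{3.2}$$

Suppose that $\zeta\ne0$ is in the kernel. Then every term of negative excess in (3.2) vanishes, except possibly the constant term of the first expression.

Assign to the entries $h_i$, $X_{ik}$, $Y_{jk}$ the degrees $a_i$, $a_i-a_k$, $b_k-b_j$, respectively. By (3.1), every non-zero entry has positive degree. In (3.2), an entry of degree $s$ lowers the excess of each term on which it acts by exactly $s$.

Let $s>0$ be the largest degree of a non-zero entry. Let $(\bar h,\bar X,\bar Y)\ne0$ be the part of $\zeta$ of that degree, and put $\xi(y)=\bar h+\bar Xy$. All terms of $\hat f$ and $\hat G$ have non-negative excess. Hence the terms of excess $-s$ in (3.2) arise only from $(\bar h,\bar X,\bar Y)$ acting on $\bar f$ and $\bar G$. We obtain the identities

$$D\bar f(y)[\xi(y)]=\beta,\qquad D\bar G(y)[\xi(y)]+\bar Y^T\bar G(y)+\bar G(y)\bar Y=0, \tag{3.3}$$

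where $\beta$ is a constant. Replacing $\zeta$ by $-\zeta$ if necessary, we may assume $\beta\le0$.

Row $j$ of $\bar Y$ is zero when $b_j=\frac12$. Thus $\bar E\bar Y=0$ by Theorem 2.1(ii), and the second identity in (3.3) holds also for $\bar H=\bar G+\bar E$ in place of $\bar G$. Along any solution of $\dot y=\xi(y)$ we therefore have

$$\bar f(y(t))=\bar f(y(0))+\beta t,\qquad \bar H(y(t))=e^{-t\bar Y^T}\bar H(y(0))e^{-t\bar Y}. \tag{3.4}$$

Consequently a solution starting in $T$ stays in $T$ for all $t\ge0$. It is a polynomial in $t$, because $\bar X$ is nilpotent. Since $T$ is bounded, it is constant. So the affine map $\xi$ vanishes on $T$. As $T$ has interior points, $\bar h=0$ and $\bar X=0$.

Now take $y(0)=\bar y$ in (3.4). The matrices $e^{-t\bar Y}$ preserve the positive definite form $\bar H(\bar y)$, so they are bounded. They are polynomial in $t$, because $\bar Y$ is nilpotent. Hence $\bar Y=0$, a contradiction. ∎

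REMARK 3.1. Theorem 3.1 plays the part of Lemma 3.1 of [9] for arbitrary degeneracy. No multipliers appear in it. For example, the problem $\min x$ subject to $-x^2\ge0$ has none. Here $a=b=\theta=\frac12$, and with $L=M=1$ the system is $\Phi=(-x^2,-2x)$.

REMARK 3.2. The construction fails without convexity. Take $f=(x_2-x_1^2)^2+x_1^8$. The convex hulls of its level sets have exponents $(\frac18,\frac14)$, and the leading part $(x_2-x_1^2)^2$ has weight $\frac12$. The derivative of $f$ along the field $(1,2x_1)$ is $8x_1^7$, of weight $\frac78$. Hence the system formed from the coefficients of weight less than $\frac12$ is singular.

## 4. The convergence of the method

The exponents and the adapted frames are not known in advance. We obtain what is needed from a slowly convergent sequence of *stages* $\nu=1,2,\dots$, in which

$$r=r_\nu=2^{-\nu^2}.$$

In this section the constants $C$ are independent of $\nu$.

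We use two properties of the ellipsoid method [7, Chapters 3 and 4]. Let $K$ be a convex body which lies in a known ball, contains a ball of known radius, and has a separation routine.

- The minimum over $K$ of a convex function with known Lipschitz constant can be found to any prescribed accuracy in finitely many operations.
- The shallow-cut method finds, in finitely many operations, a point $x$ and a matrix $P\succ0$ such that

$$x+\sigma^{-1}P^{1/2}\mathbb B\subset K\subset x+P^{1/2}\mathbb B, \tag{4.1}$$

where $\sigma$ depends only on $n$.

For the sets below, separation is provided by the gradient of $f$, or by the gradient of $u^TGu$ for a violated direction $u$. Lipschitz constants and inner radii follow from the coefficients, $R$ and $r$.

**Stage $\nu$** consists of four steps.

(a) For $t=r$ and $t=2r$, compute $\tilde v(t)$ with $v(t)\le\tilde v(t)\le v(t)+r/4$. Put

$$\omega=\nu\big(\tilde v(r)-\tilde v(2r)+r\big),\qquad \tau_\nu=\tilde v(r)+\omega.$$

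(b) Find $\hat x_\nu$ and $P$ satisfying (4.1) for

$$K_\nu=\{x;\ G(x)+rI\succeq0,\ f(x)\le\tau_\nu\}.$$

Put $H=G(\hat x_\nu)+rI$. The relaxed constraint is strictly feasible and $\tau_\nu\ge v(r)+3r/4$. Hence $K_\nu$ has interior points, and $H\succ0$ by concavity.

(c) Use symmetric elimination, pivoting on the largest diagonal entry, to compute

$$P=L_\nu\operatorname{diag}(\lambda_i)L_\nu^T,\qquad H=M_\nu^{-T}\operatorname{diag}(\mu_j)M_\nu^{-1}.$$

The pivots $\lambda_i$ and $\mu_j$ are non-increasing. The matrices $L_\nu$ and $M_\nu^{-T}$ are row permutations of unit triangular matrices with entries at most $1$ in modulus. Thus $L_\nu$, $M_\nu$ and their inverses are bounded independently of $\nu$. Put $z_\nu=(\hat x_\nu,L_\nu,M_\nu)$.

(d) Select equations and unknowns by making the following replacements in the definitions of $\Phi$ and $Z$. Here $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$.

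| Condition | Test used in its place |
|---|---|
| $a\cdot\alpha<\theta$ | $\lambda^\alpha>2^\nu\omega^2$ |
| $a\cdot\alpha<b_j+b_k$ | $\lambda^\alpha>2^\nu\mu_j\mu_k$ |
| $a_i>0$ | $1>2^\nu\lambda_i$ |
| $a_i>a_k$ | $\lambda_k>2^\nu\lambda_i$ |
| $b_j<b_k$ | $\mu_j>2^\nu\mu_k$ |

LEMMA 4.1. (i) *$\tau_\nu\to f^*$, and $\tau_\nu\ge f^*$ for large $\nu$.*

(ii) *For large $\nu$, step* (d) *selects exactly $\Phi$ and $Z$.*

(iii) *Every limit point $(x^*,L^*,M^*)$ of the bounded sequence $z_\nu$ is adapted, and*

$$x^*+(2\sigma)^{-1}(X^*-X^*)\subset X^*. \tag{4.2}$$

PROOF. We have $v(r)-v(2r)+r=w(2r)-w(r)\ge r$, and $\omega/\nu$ differs from this number by at most $r/4$. By (2.1),

$$C^{-1}\nu w(r)\le\omega\le C\nu w(r).$$

Hence, for large $\nu$,

$$f^*+w(r)\le\tau_\nu\le f^*+C\nu w(r).$$

This proves (i).

Fix an adapted frame $(x^0,L,M)$. The last inequality and convexity give

$$S(r)\subset K_\nu\subset x^0+C\nu\,(S(r)-x^0). \tag{4.3}$$

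Taking difference sets and using (2.3) and (4.1), we find

$$C^{-1}Lr^a\mathbb B\subset P^{1/2}\mathbb B\subset C\nu Lr^a\mathbb B. \tag{4.4}$$

Next we estimate $H$. For $x\in K_\nu$, the point $\hat x_\nu-(x-\hat x_\nu)/\sigma$ is in $K_\nu$. By concavity,

$$H\succeq(1+\sigma)^{-1}(G(x)+rI).$$

On the other hand, the point $x'=x^0+(\hat x_\nu-x^0)/(C\nu)$ lies in $S(r)$, and $G(x')+rI\succeq H/(C\nu)$. Combining these inequalities with (2.3) gives

$$C^{-1}r^{2b}\preceq M^THM\preceq C\nu r^{2b}. \tag{4.5}$$

The factors in step (c) and their inverses are bounded. By the minimax characterization of eigenvalues, (4.4) and (4.5) imply

$$C^{-1}r^{2a_i}\le\lambda_i\le C\nu^2r^{2a_i},\qquad C^{-1}r^{2b_j}\le\mu_j\le C\nu r^{2b_j}. \tag{4.6}$$

So each quantity in step (d), other than the threshold $2^\nu$, equals the corresponding power of $r$ up to a factor polynomial in $\nu$. The threshold eventually exceeds every such factor. It is also eventually smaller than $r^{-\delta}=2^{\delta\nu^2}$ divided by any such factor, for each fixed $\delta>0$. There are finitely many tests, so (ii) follows.

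By (i), every limit point of a sequence chosen from the sets $K_\nu$ is a solution. Also $X^*\subset K_\nu$ for large $\nu$, so (4.1) gives

$$\hat x_\nu+(2\sigma)^{-1}(X^*-X^*)\subset K_\nu.$$

Passing to the limit proves that $x^*\in X^*$ and that (4.2) holds.

Let $e_k$ denote a coordinate vector. The vector $\lambda_k^{1/2}L_\nu e_k$ lies in $P^{1/2}\mathbb B$, and $(M_\nu e_k)^TH(M_\nu e_k)=\mu_k$. Thus (4.4)–(4.6) give

$$|(L^{-1}L_\nu)_{ik}|\le C\nu r^{a_i-a_k},\qquad |(M^{-1}M_\nu)_{jk}|\le C\nu r^{b_k-b_j}.$$

Hence the invertible matrices $L^{-1}L^*$ and $M^{-1}M^*$ satisfy (2.4). Remark 2.1 completes the proof. ∎

The *run from stage $\nu$* is the Gauss–Newton iteration for $\Psi_\nu(\zeta)=\Phi(z_\nu\circ\zeta)$, with the equations and unknowns selected in step (d):

$$\zeta_0=0,\qquad \zeta_{l+1}=\zeta_l-(J_l^TJ_l)^{-1}J_l^T\Psi_\nu(\zeta_l),\qquad J_l=D\Psi_\nu(\zeta_l). \tag{4.7}$$

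Its points are $x^{(l)}=\hat x_\nu+L_\nu h_l$, where $h_l$ is the first component of $\zeta_l$. If there are no unknowns, the run is constant. Put $\varepsilon_l=2^{-2^l}$.

THEOREM 4.1. *There are numbers $\eta_\nu\to0$ such that, for all large $\nu$, the run from stage $\nu$ is well defined and*

$$\|x^{(l)}-x_\nu^*\|\le\eta_\nu\varepsilon_l,\qquad l=0,1,\dots,$$

*for some $x_\nu^*\in X^*$. This remains true if each free entry of $\zeta_l$, $l\ge1$, is rounded with an error of at most $2^{-\nu}\varepsilon_l$.*

PROOF. Since $z_\nu$ is bounded, it suffices to prove the assertion along each convergent subsequence. Let $z_\nu\to z^*=(x^*,L^*,M^*)$. By Lemma 4.1, $z^*$ is adapted and we may assume that step (d) is correct.

We first show that $\Psi_\nu$ has a zero near $0$. Write

$$\hat x_\nu=x^*+L^*p,\qquad L_\nu=L^*A,\qquad M_\nu=M^*B,$$

so that $(p,A,B)\to(0,I,I)$. Require the triple

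$$\big(p+Ah,\ A(I+X),\ B(I+Y)\big)$$

to vanish in every position that is free in (3.1). This is a square linear system for $\zeta\in Z$. Its matrix tends to the identity and its right side tends to zero. So it has a solution $\zeta_\nu^*\to0$.

At this solution the last two components of the triple satisfy (2.4). The first component tends to zero and is supported on the indices with $a_i=0$. By the first inclusion in (2.3), $L^*$ maps every sufficiently small vector with this support into

$$\bigcap_{r>0}\big(S(r)-S(r)\big)=X^*-X^*.$$

By (4.2), the point $x_\nu^*=x^*+L^*(p+Ah)$ therefore lies in $X^*$ for large $\nu$. Thus $z_\nu\circ\zeta_\nu^*$ is adapted, and $\Psi_\nu(\zeta_\nu^*)=0$ by Theorem 2.1.

The maps $\Psi_\nu$ and their derivatives converge locally uniformly to those of $\zeta\mapsto\Phi(z^*\circ\zeta)$. By Theorem 3.1 there is a fixed ball about $0$ on which, for large $\nu$, the least singular value of $D\Psi_\nu$ is bounded below and $D^2\Psi_\nu$ is bounded above. An exact step satisfies

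$$\zeta_{l+1}-\zeta_\nu^*=(J_l^TJ_l)^{-1}J_l^T\big[\Psi_\nu(\zeta_\nu^*)-\Psi_\nu(\zeta_l)-J_l(\zeta_\nu^*-\zeta_l)\big].$$

Hence, as long as $\zeta_l$ lies in this ball, the errors $\delta_l=\|\zeta_l-\zeta_\nu^*\|$ obey

$$\delta_{l+1}\le C\delta_l^2+C2^{-\nu}\varepsilon_{l+1}.$$

Put $\eta=2\|\zeta_\nu^*\|+2C2^{-\nu}$, which tends to zero. Since $\varepsilon_{l+1}=\varepsilon_l^2$, induction shows, for large $\nu$, that the iterates stay in the ball and that $\delta_l\le\eta\varepsilon_l$. The boundedness of $L_\nu$ gives the result. ∎

It remains to deal with not knowing which $\nu$ is large enough.

**The algorithm.** The stages are computed one after another in the background, without ever stopping. Each iteration advances this computation by one operation. When a stage is completed and no run is active, a run is started from that stage.

If a run is active, the iteration also takes one step (4.7). Let $\tau$ be the level from the most recently completed stage. The run is abandoned unless $J_l$ has full column rank and

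$$\|x^{(l+1)}-x^{(l)}\|\le\varepsilon_l,\qquad G(x^{(l+1)})+\varepsilon_lI\succeq0,\qquad f(x^{(l+1)})\le\tau+\varepsilon_l. \tag{4.8}$$

The output $x_k$ is the latest point of the latest run, or $0$ before the first run.

PROOF OF THEOREM 1.1. We begin with the cost. The $N$ polynomials $(x+Ly)^\alpha$ can be expanded recursively, each by one multiplication by an affine form. This takes $O(nN^2)$ operations. Linear combinations and congruences then give $\Psi_\nu$. Differentiating this computation gives $J_l$, at an extra cost factor $O(n^2+m^2)$. The step (4.7) and the tests (4.8) need only evaluation of the data and linear algebra of polynomial size. As $n,d\le N$, an iteration takes $(mN)^{O(1)}$ operations.

By Theorem 4.1, Lemma 4.1(i) and the local Lipschitz continuity of the data, a run from a sufficiently late stage passes all its tests. Every abandoned run is followed by a run from a later stage. Hence some run is never abandoned.

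This run may come from an early stage, so we use only (4.8) to analyse it. The first test shows that its points converge to a limit $x^*$, with

$$\|x^{(l)}-x^*\|\le\sum_{i\ge l}\varepsilon_i\le2\varepsilon_l\le\varepsilon_{l-1},\qquad l\ge1.$$

The second test shows that $x^*$ is feasible. The levels $\tau$ tend to $f^*$, so the third shows that $f(x^*)\le f^*$. Thus $x^*\in X^*$, and (1.3) follows. ∎

PROOF OF COROLLARY 1.1. Use the rational form of the ellipsoid method [7], and advance the background computation by one bit operation per iteration. Perform (4.7) and (4.8) in exact rational arithmetic, rounding $\zeta_l$ to $\nu+2^l$ binary places. Theorem 4.1 allows this rounding, so the preceding proof still applies.

In the final run, $\nu$ and $z_\nu$ are fixed. For all large $l$, its $l$th step requires $(mN)^{O(1)}$ operations on integers of $(mN)^{O(1)}2^l$ bits, when the linear algebra is done by fraction-free elimination. Use fast multiplication, and sum over $l\le\log_2p+2$. The finitely many earlier iterations contribute $C_0$. ∎

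REMARK 4.1. Theorem 1.1 reaches accuracy $\varepsilon$ in $C_0+(mN)^{O(1)}\log\log(1/\varepsilon)$ operations. The dependence on $\varepsilon$ cannot be improved for algorithms with rational constants. The minimizer of $x^4/4-2x$ is $2^{1/3}$. A number produced from fixed rationals by $k$ of the permitted operations has degree $2^e$ with $e\le k$, and logarithmic height $2^{O(k)}$. It therefore differs from $2^{1/3}$, and Liouville's inequality bounds the difference below by $\exp(-2^{O(k)})$.

## Appendix

Polynomial data are needed for the operation count, but not for the local theory. Suppose that $f$ and $G$ are real analytic on $\mathbb R^n$, with the same convexity properties, and that Assumption A holds. Now let $d$ denote the order at which the list $\Phi$ is cut off.

THEOREM A.1. *For every sufficiently large $d$, Theorems 2.1 and 3.1 hold for analytic data. Lemma 4.1 and Theorem 4.1 hold for any stages meeting the specifications* (a)–(d).

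PROOF. The sets $S(r)$ and the functions $v$ and $q_r$ are globally subanalytic. Puiseux expansion and selection hold in this category [3], so (2.1) and Lemma 2.1 are unchanged.

In Theorem 2.1, only the step which bounds polynomial coefficients needs replacing. Let $\phi$ be $\hat f$ or an entry of $\hat G$, and suppose $\phi\not\equiv0$. Let $s$ be the least value of $a\cdot\alpha$ among its non-zero Taylor coefficients at $0$.

Expand $\phi$ in the variables with $a_i>0$. The coefficients are analytic functions of the other variables, and those of weight less than $s$ vanish identically. By Taylor's formula, $r^{-s}\phi(r^ay)$ converges locally uniformly to a non-zero analytic function.

Suppose $s$ were smaller than the normalizing exponent, which is $\theta$ or $b_j+b_k$. The uniform bound on $y_r+\delta\mathbb B$ would then force the limit to vanish on a ball, which is impossible. So all terms of negative excess vanish, and the limits $\bar f,\bar G$ exist locally uniformly. The rest of the proof is unchanged.

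The proof of Theorem 3.1 now applies to the list of all coefficients of negative excess, with no restriction on $|\alpha|$. The identities (3.3) hold for the Taylor series at $0$, and hence everywhere. Since $Z$ has finite dimension, finitely many coefficients already give an injective derivative.

One value of $d$ serves for all adapted frames. For a fixed solution, the changes (2.4) connect any two adapted frames. They act invertibly on the truncated list of coefficients and on the frame variations taken modulo (2.4) and translations with $a_i=0$. They therefore preserve injectivity. For fixed $L,M$, injectivity is an open condition on the solution, and $X^*$ is compact.

With $d$ fixed, the proofs of Lemma 4.1 and Theorem 4.1 use only convexity, smoothness and the results just established. ∎
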